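# The Exact Width Needed to Express a Space with a ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network $\Phi$ *expresses* a space $K$ if the image $\Phi([0,1]^d)$ is a piecewise-linear copy of $K$. Beshkov recently gave architectures for the homotopy types of wedge sums and products of spheres, and conjectured the optimal width for a single sphere. We determine the optimal width, at unrestricted depth, for every compact connected polyhedron. A ReLU network of width $w$ can express $K$ if and only if $K$ embeds piecewise-linearly in $\mathbb R^w$ and its $w$-dimensional part is empty or a ball. For a closed manifold, the minimum width is therefore its embedding dimension. If $w\ge3$ and $K\subset\mathbb R^w$ has dimension less than $w$, the image can be made to differ from $K$ by an arbitrarily small deformation of the ambient space. It follows that width three suffices for every knot and every closed orientable surface, and width four for every finitely presented fundamental group. For each $w\ge5$, expressibility at width $w$ is undecidable.

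## 1. Introduction

Choosing an architecture restricts the shapes that a network can produce, and topology offers a way to describe this restriction. Most results of this kind concern the Betti numbers of decision regions (Bianchini & Scarselli, 2014; Ergen & Grillo, 2024). In regression, generation and representation learning, the relevant object is the image of the network. Its topology has been measured empirically by Naitzat et al. (2020) and computed through quotient homology by Beshkov (2026b).

The closest work to ours is Beshkov (2026a), who asks how large a network must be for its image to have a prescribed topology. That paper realizes the homotopy type of $S^d$ with width $3d+2$, and combines copies of this network to obtain wedge sums and products. It conjectures that width $d+1$ is optimal for the sphere. It also proposes ranking spaces by the networks that express them, using invariants finer than Betti numbers.

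A separate literature studies the minimum width for approximating functions from $[0,1]^d$ to $\mathbb R^m$. Hanin & Sellke (2017) show that width $d+m$ suffices for uniform approximation, and Chu & Weinkove (2026) prove that it is necessary in several dimensions. Kim et al. (2024) show that the answer for $L^p$ approximation is $\max(d,m,2)$. Khrulkov & Oseledets (2019) approximate manifolds by images of networks in Hausdorff distance. None of these forms of approximation controls the topology of the image. Exact representation of piecewise-linear maps (Hanin, 2019) does, but it stores the input alongside the output and uses width $d+m+O(1)$.

A network of width $w$ has no such storage when its target needs all of $\mathbb R^w$. Such networks are also rigid. For example, Ren & Lim (2026) prove that they cannot unlink manifolds in $\mathbb R^w$. One might therefore expect many topological obstructions beyond embeddability.

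### 1.1. Our contributions

We show that there is exactly one further obstruction, and that it concerns only the $w$-dimensional part of the space. This classifies the images of width-$w$ networks up to piecewise-linear homeomorphism (Theorem 2.6) and up to homotopy (Corollary 2.10).

The main step is a construction for polyhedra of positive codimension, which also preserves the way they sit in $\mathbb R^w$ (Theorem 2.5). It uses a description of ReLU layers as projections due to Kim et al. (2024), together with the overpasses and triangle moves of classical knot theory.

## 2. Results

A network is an alternating composition of affine maps and coordinatewise ReLUs, beginning and ending with an affine map. Its *width* is the size of its largest hidden layer. Polyhedra are compact, PL means piecewise-linear, and $t^+=\max(t,0)$. A network *expresses* $K$ if $\Phi([0,1]^d)$ is PL homeomorphic to $K$. Every such image is a connected polyhedron.

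Our constructions have $d\le w$. They also apply with input space $\mathbb R^d$, since two layers of width $d$ map $\mathbb R^d$ onto the cube. A ReLU on the output is harmless after a translation.

Put $n=w-1$ and write points of $\mathbb R^w$ as $(u,z)\in\mathbb R^n\times\mathbb R$. We call $z$ the vertical coordinate and set $\pi(u,z)=u$. The longer proofs are in Appendix A.

### 2.1. What a narrow layer can do

**Definition 2.1.** Let $H$ be a non-vertical hyperplane and $c$ a vector not parallel to it. The *crush onto $H$ along $c$* fixes the points on or below $H$ and projects the points above $H$ onto $H$, parallel to $c$. We write $Y\to Y'$ if a finite composition of crushes maps $Y$ onto $Y'$.

On a compact set, a crush is computed by one hidden layer of width $w$ (Kim et al., 2024). Indeed, in suitable affine coordinates it applies ReLU to one coordinate, and the other coordinates can be shifted to be positive. Our upper bounds will come from crushing an affine image of the input cube.

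The lower bound uses the convexity of the region where all neurons are active, as in Hanin & Sellke (2017). For $\dim K\le w$, let $K^{[w]}$ be the union of the $w$-dimensional simplices of $K$. This set is preserved by PL homeomorphisms.

**Proposition 2.2.** *If a network of width at most $w$ expresses $K$, then $K$ PL embeds in $\mathbb R^w$, and $K^{[w]}$ is empty or a PL ball.*

*Proof.* Pad all hidden layers to width $w$. We claim that the image at each stage is the union of a convex polytope $C$, possibly empty, and a polyhedron of dimension less than $w$. This holds after the first affine map and is preserved by affine maps. A ReLU layer fixes $C\cap[0,\infty)^w$ and sends the rest of $C$ into coordinate hyperplanes, so it also preserves the claim. The final image lies in an affine space of dimension at most $w$, and its $w$-dimensional part is empty or a convex polytope. ∎

### 2.2. Placing a polyhedron on concave graphs

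A crush creates new points only in a supporting hyperplane of the resulting set. We therefore deform $K$ so that its faces can be added in order, each in a supporting hyperplane of the earlier ones.

**Definition 2.3.** A polyhedron is *layered* if it lies in the union of the graphs of finitely many concave PL functions $g_1\le\dots\le g_m$ on $\mathbb R^n$.

Suppose $\dim K<w$. For a generic choice of vertical direction, $K$ contains no vertical segment, so it is covered by the graphs of finitely many affine functions. Sorting their values pointwise gives PL functions $f_1\le\dots\le f_m$. Each $f_j$ is a difference of concave PL functions, so there is a single concave PL function $G$ for which every $f_j+G$ is concave. The homeomorphism

$$
(u,z)\mapsto(u,z+G(u))\tag{1}
$$

then makes $K$ layered. To make the deformation small, we first introduce many wrinkles, in the spirit of Eliashberg & Mishachev (2009).

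**Proposition 2.4.** *Let $w\ge2$, and let $K\subset\mathbb R^w$ be a polyhedron containing no vertical segment. Given a bounded set and $\varepsilon>0$, there is a PL homeomorphism $h$ of $\mathbb R^w$ that moves each point of that set by less than $\varepsilon$ and makes $h(K)$ layered.*

*Proof.* After translating and rescaling, $K$ and the bounded set lie in the interior of $Q=[0,1]^w$. Triangulate $Q$ with mesh less than $\delta$ and with $K$ as a subcomplex. Take an integer $s>1/\delta$ and heights $0<z_1<\dots<z_s<1$ with $|z_i-i/s|<\delta$, none of them the height of a vertex.

Cut $Q$ at these heights. At each cut, insert the product of the cross-section with $[0,2M]$, where $M$ is a positive integer. This gives a pair $(Q_M,K_M)$ of height $1+2Ms$. Its cell complex is isomorphic to the one obtained by cutting $(Q,K)$ at each $z_i$ and again just above $z_i$. Barycentric subdivision therefore gives a cell-preserving PL homeomorphism $h_1:(Q,K)\to(Q_M,K_M)$, which we extend radially to $\mathbb R^w$. On $Q$ it changes $u$ by less than $\delta$. The new height, divided by $2Ms$, differs from the old height by $O(\delta)$.

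The cross-sections of $K$ have dimension less than $n$. Choose $e\in\mathbb R^n$ with $|e|<\delta$ that is parallel to none of their cells. Put $h_2(u,z)=(u+r(z)e,z)$, where $r$ vanishes outside the inserted slabs and is a sawtooth of slopes $\pm1$ and period $2$ on each of them. Then $h_2(K_M)$ contains no vertical segment.

Divide $h_2(K_M)$ into the $s+1$ original slabs and $2Ms$ slabs of unit height. Up to vertical translation, these pieces belong to a finite family independent of $M$. Cover each piece by graphs of affine functions, truncate the functions to the height range of its slab, and sort them. Listing the slabs from bottom to top gives PL functions $f_1\le\dots\le f_m$ whose graphs cover $h_2(K_M)$. Up to additive constants, they too belong to a finite family independent of $M$.

Thus $G$ in (1) can be chosen independently of $M$. Put

$$
h_3(u,z)=\Bigl(u,\frac{z+G(u)}{2Ms}\Bigr).
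$$

Then $h=h_3h_2h_1$ makes $K$ layered, and for large $M$ it moves the points of $Q$ by $O(\delta)$. ∎

### 2.3. Expressing polyhedra of positive codimension

**Theorem 2.5.** *Let $w\ge3$, and let $K\subset\mathbb R^w$ be a connected polyhedron of dimension $d$, where $1\le d<w$. Given a bounded set and $\varepsilon>0$, there are a network $\Phi$ of architecture $(d,w,\dots,w)$ and a PL homeomorphism $h$ of $\mathbb R^w$, moving each point of that set by less than $\varepsilon$, such that*

$$
\Phi([0,1]^d)=h(K).
$$

*Proof sketch.* The full proof is in Appendices A.1–A.3. We make $K$ layered and build it from the lowest graph upward. Each new face is unfolded from a tiny spare simplex, which we call a seed.

The main difficulty is that the image must be connected after every layer, while the part of $K$ already built may not be. We join its components by temporary paths, which also deliver the seeds. These paths cannot be cut, so they must eventually be absorbed into $K$, and in $\mathbb R^3$ they may have to be knotted. We keep their crossings in a region where all the concave graphs coincide. A backward induction finds a sequence of moves that absorbs every path. Finally, we give each edge of each path a slight bend and show that this allows crushes to carry out every move exactly. ∎

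Taking $w=3$ and $d=1$ shows that every tame knot type is the image of a segment under a network of width three.

### 2.4. Extending the construction to all polyhedra

**Theorem 2.6.** *Let $K$ be a connected polyhedron and $w\ge1$. The following are equivalent.*

1. *Some ReLU network of width at most $w$ expresses $K$.*
2. *$K$ PL embeds in $\mathbb R^w$, and $K^{[w]}$ is empty or a PL ball.*

*When these conditions hold, the input dimension can be taken to be $\dim K$.*

*Proof.* Proposition 2.2 gives one direction. For the converse, points and intervals are immediate, which covers $w=1$. Theorem 2.5 covers $w\ge3$ with $K^{[w]}$ empty. Appendix A.4 treats the case of a ball, and Appendix A.5 treats $w=2$. ∎

### 2.5. Tight bounds

For a connected polyhedron $K$ other than a point, let $\operatorname{width}(K)$ be the least width that expresses it. Let $e(K)$ be the least dimension of a Euclidean space in which it PL embeds. Theorem 2.6 can then be restated as a formula.

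**Corollary 2.7.**

$$
\operatorname{width}(K)=
\begin{cases}
e(K)+1&\text{if }\dim K=e(K)\text{ and }K^{[e(K)]}\text{ is not a PL ball},\\
e(K)&\text{otherwise.}
\end{cases}
$$

*In particular, $\operatorname{width}(K)=e(K)$ for closed PL manifolds.*

**Corollary 2.8.** *The following widths are exact.*

| Space | Width |
|---|---|
| Any finite wedge sum of spheres of dimensions in $\{1,\dots,d\}$ that includes $S^d$ | $d+1$ |
| $S^{d_1}\times\dots\times S^{d_N}$, with all $d_i\ge1$ | $1+\sum_i d_i$ |
| Closed orientable surface | $3$ |
| Closed non-orientable surface | $4$ |
| Solid torus | $4$ |
| Worst case among connected $d$-dimensional polyhedra | $2d+1$ |

*Proof.* A closed $d$-manifold does not embed in $\mathbb R^d$. The wedge sums embed in $\mathbb R^{d+1}$ as boundaries of simplices sharing one vertex. If $M\times\mathbb R$ embeds in $\mathbb R^{m+1}$, then $M\times S^j\times\mathbb R\subset M\times\mathbb R^{j+1}$ embeds in $\mathbb R^{m+j+1}$, which handles products by induction. The embedding dimensions of surfaces are classical, and the solid torus falls under the first case of Corollary 2.7. The last row follows from general position and the van Kampen–Flores theorem that the $d$-skeleton of the $(2d+2)$-simplex does not embed in $\mathbb R^{2d}$. ∎

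**Remark 2.9.** The first row proves the lower bound in Beshkov's sphere conjecture at every depth. The network of shape $(d,d+1,d+1)$ proposed there can be checked directly. Put $\lambda=(x_1,\dots,x_d,1-\sum_i x_i)$ and $s=\sum_j(-\lambda_j)^+$. Its outputs are $p_i=(\lambda_i^+-2s)^+$.

If $s=0$, then $p=\lambda$ ranges over $\{p\ge0,\ \sum p_i=1\}$. If $s>0$, then some $p_j$ vanishes and $\sum p_i\le1$. Conversely, any $p\ge0$ with $p_j=0$ and $\sum p_i\le1$ is attained by taking

$$
s=\frac{1-\sum p_i}{2d-1},\qquad \lambda_j=-s,\qquad \lambda_i=p_i+2s\quad(i\ne j).
$$

The image of $\mathbb R^d$ is therefore the boundary of a $(d+1)$-simplex.

**Corollary 2.10.** *The homotopy types of images of width-$w$ networks are exactly those of connected polyhedra in $\mathbb R^w$. Every finitely presented group occurs as a fundamental group at width four, and this fails at width three.*

*Proof.* A finite complex in $\mathbb R^w$ that contains a $w$-simplex has a free $(w-1)$-face. Repeated collapses therefore make its dimension less than $w$, and Theorem 2.6 applies. By a theorem of Stallings, every finite $2$-complex is homotopy equivalent to a polyhedron in $\mathbb R^4$ (see Dranišnikov & Repovš, 1993). In contrast, Alexander duality shows that polyhedra in $\mathbb R^3$ have torsion-free first homology. ∎

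**Corollary 2.11.** *For each fixed $w\ge5$, no algorithm decides whether a given finite connected simplicial complex can be expressed at width $w$.*

*Proof.* PL embeddability in $\mathbb R^w$ of complexes of dimension at most $w-1$ is undecidable for $w\ge5$ (Matoušek et al., 2011). Such a complex embeds if and only if each component does. By Theorem 2.6, this holds if and only if each component can be expressed at width $w$. ∎

## 3. Discussion

### 3.1. The hierarchy of spaces

When cost is measured by width, the ranking proposed by Beshkov (2026a) is the ranking by embedding dimension, with the single exception in Corollary 2.7. The sizes of the Betti numbers do not determine it. An orientable surface of any genus needs three neurons per layer, while the projective plane needs four.

### 3.2. Depth and learning

We have not bounded the depth of our construction, and the tradeoff between width and depth for a given space remains open. The construction also relies on exact coincidences between weights. We make no claim that it is stable under perturbation or reachable by training.

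### 3.3. Scope of the geometric statement

The deformation in Theorem 2.5 is small only for $w\ge3$ and $\dim K<w$. In the other cases we prescribe the PL homeomorphism type. The obstruction involving $K^{[w]}$ uses convexity of the input, so non-convex inputs require a separate analysis.

## AI usage disclosure

This paper, including its proofs, was produced by Claude (Anthropic). The proofs have not been formally verified.

## A. Proofs

Throughout, $n=w-1\ge1$, $d=\dim K\ge1$ and $k=\min(d,n)$. Hyperplanes in $\mathbb R^w$ are non-vertical. A hyperplane $H$ *exposes* a simplex $\tau$ in a set $Y$ if $\tau\subset H$ and $Y\setminus\tau$ lies strictly below $H$. We do not require $\tau\subset Y$.

The proof of Theorem 2.5 has three parts. Appendix A.1 creates faces from seeds. Appendix A.2 plans the construction as a sequence of moves on diagrams in $\mathbb R^n$. Appendix A.3 realizes those moves by crushes.

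### A.1. Seeds

**Lemma A.1 (Flat lemma).** *Let $Z$ be a polyhedron on or below $H$, and let $R\subset H$ be compact. Let $f(y)=y+\ell(y)^+c$, where $c$ is parallel to $H$ and $\ell$ is a nonconstant affine function on $H$ with $\ell\le0$ on $Z\cap H$. Then $Z\cup R\to Z\cup f(R)$.*

*Proof.* Use coordinates $(y,\zeta)$, where $y\in H$ and $\zeta$ is height above $H$. For small $s>0$, we have $\zeta+s\ell(y)\le0$ at every vertex of $Z$, and hence on $Z$. Choose $v$ with $\ell(y+v)=\ell(y)+1$.

Crush onto $\{\zeta=-s\ell\}$ along $(-2v,s)$, and then onto $H$ along $(2v+c,-s)$. Both crushes fix $Z$ and the points of $H$ where $\ell\le0$. Where $\ell>0$, they give

$$
(y,0)\mapsto\bigl(y-2\ell(y)v,\ s\ell(y)\bigr)\mapsto\bigl(y+\ell(y)c,\ 0\bigr).\qquad∎
$$

We call the maps $f$ in this lemma *flat maps*.

**Definition A.2.** A *mark* on a polyhedron $Y$ is a point $x\in Y$ together with a hyperplane $H_x$ through it. A *seed* at this mark is a $k$-simplex in $H_x$ with $x$ as a vertex. A polyhedron $Y$ with finitely many marks at distinct points is *attainable* if there are arbitrarily small seeds $R_x$, one at each mark, for which an affine image of $[0,1]^d$ can be crushed onto $Y\cup\bigcup_xR_x$.

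A single marked point is attainable. Place the cube in $H_x$ with a corner at $x$, and apply the flat maps $y_i\mapsto\min(y_i,y_{i-1})$ for $i=2,\dots,k$.

**Lemma A.3 (Seed lemma).** *Let $Y$ be attainable, with a mark $x$ that $H_x$ exposes. The following operations preserve attainability.*

1. *Delete this mark, or replace $H_x$ by another hyperplane exposing $x$.*

*Suppose further that $\tau$ is a simplex with vertex $x$ and $1\le\dim\tau\le k$, exposed in $Y$ by a hyperplane $H$. Suppose that every mark in $\tau$ is exposed in $Y\cup\tau$ by its own hyperplane.*

2. *Add $\tau$ to $Y$ and delete the mark $x$.*
3. *If $\tau=[x,x']$ contains no other mark, add $\tau$, keep the mark $x$, and mark $x'$ with any hyperplane exposing it in $Y\cup\tau$.*

*Proof.* Take the seeds small enough that, whenever a mark lies strictly below one of the hyperplanes in the statement, so does its seed. Use $x$ as the origin of $H_x$. Lemma A.1 then applies to the seed at $x$ whenever $\ell(0)\le0$.

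A flat map can move one nonzero vertex of the seed anywhere in $H_x$: choose $\ell$ linear, equal to $1$ at that vertex and $0$ at the others. Passing through a generic intermediate simplex, we can turn the seed into any simplex in $H_x$ of dimension at most $k$ with vertex $x$.

**Part 1.** To delete the mark, turn its seed into the point $x$. To change hyperplanes, put the seed in the half of $H_x$ above the new hyperplane and crush vertically.

**Part 2.** First move the seeds at the other marks of $\tau$ below $H$, keeping them small. A suitable crush onto $H$ maps the half of $H_x$ above $H$ affinely and bijectively onto the half of $H$ below $H_x$. Its direction can be any vector joining interior points of these halves. The second half contains $\tau$. Turn the seed at $x$ into the preimage of $\tau$, and apply this crush.

**Part 3.** Use the same crush. Choose linear coordinates on $H_x$ in which the half above $H$ is $\{y_1\ge0\}$ and the preimage of $x'$ is $e_1$. Only the first $k$ coordinates will be nonzero. Fix a small $\kappa>0$.

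Enlarge the seed and clamp its coordinates to obtain the box $[-1-3\kappa,0]\times[0,1]^{k-1}$. The fold $y_1\mapsto y_1+2(-\kappa-y_1)^+$ maps this onto $[-\kappa,1+\kappa]\times[0,1]^{k-1}$. Set

$$
q(y_1)=\kappa(-y_1)^++\kappa(y_1-1)^+.
$$

If $k\ge2$, subtract $q(y_1)$ from $y_2$, replace $y_2$ by $\min(y_2,0)$, and add $q(y_1)$ back. Then replace $y_i$ by $\min(y_i,y_{i-1})$ for $i=3,\dots,k$. These are compositions of flat maps, and the result is

$$
\{-\kappa\le y_1\le1+\kappa,\quad q(y_1)\ge y_2\ge\dots\ge y_k\ge0\}.
$$

This is the segment $[0,e_1]$ with a small $k$-simplex at each end.

Now crush onto $H$. The simplex at $0$ stays in $H_x$, and the segment becomes $[x,x']$. The other simplex becomes a $k$-simplex in $H$ whose directions from $x'$ tend to that of $x'-x$ as $\kappa\to0$. For small $\kappa$ it lies above $H_{x'}$, and a vertical crush onto $H_{x'}$ turns it into the new seed. ∎

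### A.2. Planning the construction

Assume $n\ge2$ and that $K$ is connected and layered. Triangulate $K$ so that each simplex lies in one of the graphs. Order the simplices $\sigma_1,\dots,\sigma_N$ by the first graph containing them, breaking ties by dimension. Each simplex then comes after its faces. After repeating or omitting functions, we have

$$
g_1\le\dots\le g_N,\qquad \sigma_i\subset S_i:=\operatorname{graph}(g_i).
$$

Put $K_i=\sigma_1\cup\dots\cup\sigma_i$. It lies on or below $S_i$. Monotonicity also gives:

$$
\text{a point of }K_i\text{ that belongs to some }\sigma_j\text{ with }j>i\text{ lies in }S_i\cap S_{i+1}.\tag{2}
$$

Choose a cube $\Pi\subset\mathbb R^n$ strictly separated from $\pi(K)$ by a hyperplane. There is an affine function $\ell$ greater than $g_N$ on $\pi(K)$ and less than $g_1$ on $\Pi$. Replacing each $g_i$ by $\min(g_i,\ell)$, we may assume that **all the $g_i$ agree on $\Pi$**.

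**Definition A.4.** A *thread* is a polygonal path in $\mathbb R^n$. Each of its ends is either *tied* or *free*. A *diagram* is a finite family of threads with finitely many multiple points, together with:

- a linear order, from lower to upper, on the passages through each multiple point, where all tied ends at that point count as a single lowest passage;
- finitely many marked points on the threads, none of them a multiple point.

An *overpass* is an embedded closed subarc of a thread that has no marks and is uppermost at each of its points.

A *leash* is an embedded polygonal arc from a point outside $\Pi$ to $\partial\Pi$ that meets $\Pi$ only at its last point. A diagram is *tidy* if:

- each thread has two tied ends and consists of a leash, a path through the interior of $\Pi$, and a reversed leash;
- the leashes are disjoint, except that several may start at the same point;
- the marks lie in the interior of $\Pi$, and all multiple points in $\Pi$ are double.

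We act on triples $(F,D,g)$, where $F$ is the set built so far, $D$ is a diagram, and $g$ is one of the $g_i$. A tied end at $u$ is attached to the point $(u,g(u))\in F$. There are six moves.

- **Reroute.** Replace an overpass by another overpass with the same ends. This move is reversible.
- **Pin.** Let $u$ be an interior point of an overpass with no other interior passage through it. Cut the thread at $u$, tie both new ends, and add $(u,g(u))$ to $F$.
- **Print.** Let $\sigma$ be a simplex of $K$ on the graph of $g$ whose projection meets the threads only at tied ends. Suppose a mark is joined to one of these ends by a piece of thread with no other marks and no interior multiple points. Add $\sigma$ to $F$ and delete the mark.
- **Discard.** Delete a thread that is an overpass, has no interior multiple points, and is the projection of a segment of $F$ on the graph of $g$.
- **Raise.** If $D$ is tidy and $g_{i-1}=g_i$ at its tied ends, replace $g_{i-1}$ by $g_i$.
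- **Extend.** Prolong a thread from a marked free end by an embedded arc that is uppermost everywhere. Marks on this closed arc may be chosen freely away from multiple points. The new end is free or tied.

**Lemma A.5 (Leash lemma).** *Let $D$ be tidy and let $C$ be a simplex disjoint from $\Pi$. Suppose every tied end in $C$ is a vertex of $C$. Reroutings turn $D$ into a tidy diagram meeting $C$ only at tied ends. Further disjoint leashes can then be drawn from any vertices of $C$, meeting $C$ only where they start.*

*Proof.* We first explain how to add a leash to a disjoint family that avoids $C$ except at starting points. The complement of $C\cup\Pi$ is connected, so take a generic path through it from the desired starting point to $\Pi$, avoiding the other tied ends. If $n\ge3$, it misses the existing leashes. If $n=2$ and it meets one, stop just before the first intersection and follow alongside that leash to $\Pi$.

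This proves the last assertion. It also gives a disjoint family of target leashes $\mu_e$, one for each thread end $e$, avoiding $C$ except at starting points. Put them in general position with respect to the current leashes $\lambda_e$.

A current leash can be replaced by any leash with the same start that is disjoint from the other current leashes. Indeed, the old leash, prolonged slightly into $\Pi$, is an overpass. Reroute it to the new leash followed by a generic embedded arc inside $\Pi$. The diagram remains tidy.

Suppose the two families intersect away from their starting points, so that $n=2$. On some $\mu_e$, take the intersection nearest to $\Pi$, and let it lie on $\lambda_f$. Replace $\lambda_f$ by the leash that follows it until just before this intersection and then runs alongside $\mu_e$. This leash misses the other current leashes, and the number of intersections decreases. When none remain, replace each $\lambda_e$ by $\mu_e$. ∎

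**Lemma A.6 (Planning lemma).** *Start with $F=\sigma_1$, the function $g_1$, and a constant thread at $\pi(\sigma_1)$ with a tied start and a marked free end. A finite sequence of moves leads to $F=K$ and the empty diagram.*

*Proof.* Form a multigraph on the vertices of $K$. For each simplex $\sigma$ of positive dimension, include an edge $e_\sigma$ joining two of its vertices. This multigraph is connected. Fix a walk $W$ that starts and finishes at $\sigma_1$ and traverses every edge.

For each $i$, cut $W$ at all visits to vertices of $K_i$, and remove the pieces consisting of an edge $e_{\sigma_j}$ with $j\le i$. Call the remaining pieces the *$i$-pieces*. By (2), their ends lie in $S_i\cap S_{i+1}$.

We construct tidy diagrams $D_N,\dots,D_1$ backward. The threads of $D_i$ correspond to the $i$-pieces and have the same ends under $\pi$. We ensure that $(K_i,D_i,g_i)$ leads to the required final triple. Begin with $D_N$ empty. Given $D_i$, apply Lemma A.5 with $C=\pi(\sigma_i)$, and call the result $D'$. The lemma applies because $\pi$ is injective on $S_i$, and reroutings lead from $D'$ back to $D_i$.

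**Case 1: $\dim\sigma_i>0$.** Let $a,b$ be the ends of $e_{\sigma_i}$. For each traversal of this edge, add a thread from $\pi(a)$ to $\pi(b)$. Make it from two new leashes and a generic embedded arc in $\Pi$, and place it above all earlier threads. Mark one of the new threads just after it enters $\Pi$. Call the result $D_{i-1}$.

In the forward direction, Raise and then Print $\sigma_i$. Treat the added threads in reverse order of their creation. Each is an overpass when its turn comes, so Reroute it to $\pi([a,b])$ and Discard it. This gives $(K_i,D',g_i)$.

**Case 2: $\sigma_i$ is a vertex $v$.** Each interior visit of $W$ to $v$ pairs two thread ends at $\pi(v)$. Treat these visits one at a time. Join the two threads, and replace the two paired leashes, prolonged slightly into $\Pi$, by a generic embedded arc inside $\Pi$ above everything else. Call the final diagram $D_{i-1}$.

In the forward direction, Raise and then undo each joining by a Reroute followed by a Pin. This again gives $(K_i,D',g_i)$.

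For $i=1$, use Case 2 without the Raise. It produces a tidy diagram $D_0$ with one thread, tied at both ends to $\sigma_1$.

**Drawing $D_0$.** Shorten its thread slightly and mark the new free end. One Extend recovers $D_0$. We draw the shortened diagram by induction on its number of double points. If there are none, one Extend suffices.

Otherwise, consider the last passage of the thread through a double point. If it is upper, truncate just before it. The truncated diagram has fewer double points, and one Extend restores it. If the passage is lower, truncate just after it. Then reroute a short piece of the upper strand around the free end, removing the double point. A Reroute and an Extend restore the diagram. ∎

### A.3. Realizing the moves

Fix the sequence of moves from Lemma A.6.

**Triangle moves.** A *triangle move* replaces one side of a nondegenerate triangle by the other two, or conversely. The old arc must be uppermost and unmarked, and the new arc is placed uppermost. We first decompose each Reroute into triangle moves.

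Let the old and new arcs be $p_0\dots p_r$ and $q_0\dots q_s$, with $p_0=q_0$ and $p_r=q_s=b$. Bend each edge at a generic point near its midpoint. These bends are triangle moves, and those on the new arc can be undone at the end. We may therefore assume that only the last edge of each arc lies on a line through $b$.

For $i=r-1,\dots,1$, replace $p_{i-1}p_ib$ by $p_{i-1}b$. The arc being replaced is uppermost, because the only newly laid segment is $p_ib$, which meets $p_{i-1}p_i$ only at $p_i$. Then, for $i=1,\dots,s-1$, replace $q_{i-1}b$ by $q_{i-1}q_ib$. This produces the required overpass.

**A common triangulation.** The plan involves finitely many polyhedra in $\mathbb R^n$: the cube $\Pi$, the projected simplices, the threads, their subarcs, multiple points and marks, and the triangles just described. Choose a cube $B$ containing them in its interior.

There is a triangulation $\mathcal B$ of $B$ in which all these polyhedra are subcomplexes and each $g_i$ is affine on simplices. We can choose it to carry a *strictly concave* function $\psi$, meaning a concave function whose maximal affine pieces are exactly the $n$-simplices. To obtain it, cut $B$ by a sufficiently large hyperplane arrangement and refine this regular subdivision to a regular triangulation (De Loera et al., 2010). We also make it fine enough that no edge joins two corners of polygons in the plan.

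Apply $(u,z)\mapsto(u,z+\theta\psi(u))$ with $\theta>0$ arbitrarily small, extending $\psi$ concavely to $\mathbb R^n$. Keep the notation $K$ and $g_i$ for the results. The diagrams are unchanged, and the $g_i$ are now strictly concave.

By compactness, there is $\eta>0$ such that any convex combination of the $g_i$ remains strictly concave when its vertex values change by at most $\eta$. For each vertex $u$ and each $i$, choose a slope $\xi_i(u)$ such that, after decreasing $\eta$ if needed,

$$
g_i(u')+\eta<g_i(u)+\xi_i(u)\cdot(u'-u)\qquad\text{for all vertices }u'\ne u.\tag{3}
$$

For $u$ in the interior of $\Pi$, we can use the same slope for all $i$, since the concave functions agree near $u$.

**States.** A *lift* of a simplex of $\mathcal B$ is a simplex in $\mathbb R^w$ that projects bijectively onto it. Let $g$ be a convex combination of the $g_i$. A *state* over $g$ consists of the following data.

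- A finite union $F$ of convex polytopes on or below the graph of $g$, with vertices over vertices of $\mathcal B$.
- Lifts of the threads, with edge set $E$. Tied ends have height $g$. Other thread vertices have heights in $(g,g+\eta)$, and their heights over a multiple point are distinct and in the prescribed order.
- Marks at some vertices, with hyperplanes of the slopes in (3).

During a Discard, we also allow interior thread vertices at height $g$. Different threads share vertices only at tied ends, and the fineness of $\mathcal B$ ensures that no lifted edge is used twice.

Call a lifted simplex $\tau$ *on top* if its vertices have heights in $[g,g+\eta)$ and no vertex of the state lies directly above any of them. Then there is a hyperplane $H_\tau\supset\tau$ with every other vertex of the state strictly below it. To see this, use the strictly concave function that has the heights of $\tau$ at its vertices and equals $g+\eta$ at all other vertices.

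For an edge $ab$, let its *tent* be the two-segment path from $a$ to $b$ through $(a+b)/2+te_w$, where $e_w$ is the upward unit vector. Let $Y_t$ be the union of $F$ and the tents of the edges in $E$. A state is *attainable* if $Y_t$, with its marks, is attainable for all sufficiently small $t>0$. By (3), a mark on top is exposed in $Y_t$ by its own hyperplane for small $t$.

**Lemma A.7 (Tent lemma).** *The following operations preserve attainability of states. In the first three, the named vertices are unmarked.*

1. *If the triangle $abc$ is on top and $ab\in E$, replace $ab$ by $ac,cb$.*
2. *If $ab\in E$ is on top, remove it from $E$ and add the segment $[a,b]$ to $F$.*
3. *If $abc$ is on top, $c\notin F$, and the edges of $E$ at $c$ are exactly $ac,cb$, replace them by $ab$.*
4. *If $ab$ is on top, $a$ is marked and $b$ is not, include $ab$ in $E$ and mark $b$.*

*Proof.* Let $\tau$ be the named triangle or edge, and let $\zeta$ be height above $H_\tau$. Extend the barycentric coordinates of $\tau$ to affine functions $\lambda_a,\lambda_b,\dots$ of $u$. All hyperplanes used below tend to $H_\tau$ as $t\to0$. For small $t$, they lie strictly above every vertex outside $\tau$ and the apex of every tent whose edge is not in $\tau$. They also lie above sufficiently small seeds at those vertices. It remains to check what happens over $\tau$.

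**Part 1.** Put $m=c+2te_w$. Only the tent of $ab$ rises above $\{\zeta=2t\lambda_c\}$. Crush onto this hyperplane so that its apex goes to $m$. The tent becomes $[a,m]\cup[m,b]$.

Next crush vertically onto $\{\zeta=2t(1-\lambda_c)\}$. This hyperplane cuts the two segments at their midpoints, and the crush sends $m$ to $c$. The result is exactly the tents of $ac$ and $cb$. If either tent was already present, both crushes fix it.

**Part 2.** Crush vertically onto $H_\tau$.

**Part 3.** Apply Part 1 to replace $ac$ by $ab,bc$, and then Part 2 to flatten $bc$. Crush along $b-c$ onto $\{\zeta=2t(\lambda_a-\lambda_c)\}$. This sends $[b,c]$ to $b$ and fixes the tent of $ab$. No other part of the set has $c$ as a vertex, so everything else is fixed.

**Part 4.** Let $m$ be the apex of the tent of $ab$. In the union of $Y_t$ and this tent, the hyperplanes $\{\zeta=2t\lambda_b\}$, $\{\zeta=t\}$ and $\{\zeta=2t\lambda_a\}$ expose $[a,m]$, $m$ and $[m,b]$, respectively. Apply Lemma A.3(3) twice and delete the mark at $m$. ∎

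**Lemma A.8 (Sweeping lemma).** *The following operations preserve attainability of states.*

1. *Let $\Delta$ be a two-dimensional disc in $\mathcal B$ whose boundary consists of two arcs $\alpha,\beta$ with the same ends. If an unmarked subpath of a thread lifts $\alpha$ and is on top, replace it by a lift of $\beta$ on top.*
2. *Let $a,x,b$ be consecutive vertices of a thread, distinct, unmarked and on top. Replace $x$ by a point $x'$ over $\pi(x)$ with height in $[g,g+\eta)$, provided no vertex of the state other than $x$ lies above $x'$.*

*Proof.* **Part 1.** Lift each vertex of $\Delta\setminus\alpha$ to a height in $(g,g+\eta)$ above all state vertices over it. All the lifted triangles of $\Delta$ are now on top. We move the path across them one at a time.

Call an edge of $\Delta$ a chord if it joins two vertices of $\alpha$ and is not an edge of $\alpha$. If there are chords, choose one spanning as few edges of $\alpha$ as possible, and let $ab$ be one of those edges. If there are none, let $ab$ be any edge of $\alpha$. Consider the triangle $abc$ of $\Delta$. If $c\notin\alpha$, apply Lemma A.7(1). Otherwise, minimality forces two sides of the triangle to lie in $\alpha$, and Lemma A.7(3) applies.

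The path remains simple. What is left between it and $\beta$ consists of at most two smaller discs of the same kind, so induction completes the sweep. A vertex of $\beta$, once reached, is never removed.

**Part 2.** The link of $\pi(x)$ in $\mathcal B$ is connected because $n\ge2$. Choose a simple path in it from $\pi(a)$ to $\pi(b)$. Its cone with apex $\pi(x)$ is a disc. Sweep the thread off $x$ across this disc, and then sweep it back using $x'$ as the lift of $\pi(x)$. The second sweep never removes $x'$, so it also works when $x'$ belongs to $F$ or is a tied end. ∎

**Proof of Theorem 2.5.** Choose a generic vertical direction and apply Proposition 2.4. Construct the plan of Lemma A.6, and apply the small shear by $\theta\psi$. Let $h$ be the composition of the two homeomorphisms. The initial state is a single marked point, so it is attainable. We check that each move preserves attainability.

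- **Reroute.** Apply Lemma A.8(1) to each of its triangle moves.
- **Pin.** Use Lemma A.8(2) to lower the vertex to height $g$.
- **Discard.** Lower the interior vertices to height $g$ one at a time. Then flatten the edges into $F$ by Lemma A.7(2).
- **Extend.** Lift each new vertex above all existing vertices over it, except that a tied end has height $g$. Apply Lemma A.7(4) along the arc, and delete unwanted marks by Lemma A.3(1).
- **Print.** Carry the mark to the tied end by repeatedly applying Lemma A.7(4) and deleting the previous mark. The set $\sigma$ is a connected union of lifted simplices, all on top. Lemma A.3(3) likewise carries the mark along their edges. At each maximal simplex, copy the mark to a second vertex and use one copy to add the simplex by Lemma A.3(2). Delete the remaining mark at the end.
- **Raise.** Interpolate from $g_{i-1}$ to $g_i$ in steps $g\to g'$ with $0\le g'-g<\eta/2$. Since the diagram is tidy, every interior thread vertex outside $\Pi$ is unmarked and on top, as are its neighbors. Use Lemma A.8(2) to move each such vertex to height $g+\eta/2$. The functions $g$ and $g'$ agree on $\Pi$ and at the tied ends, so the result is a state over $g'$. The hyperplanes of the marks do not change.

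The final state has $F=h(K)$ and no threads or marks. Thus an affine image of $[0,1]^d$ can be crushed onto $h(K)$. Realizing each crush by a layer of width $w$ gives $\Phi$. ∎

### A.4. Polyhedra containing a solid ball

Suppose $w\ge2$, $K\subset\mathbb R^w$, and $P=K^{[w]}$ is a PL ball. Here $d=w$ and $k=n$. We may assume $K\ne P$.

We use three facts from Rourke & Sanderson (1972, Chapter 3). A *face* of a PL $m$-ball means a PL $(m-1)$-ball in its boundary.

- The closure of the complement of a PL $m$-ball in a PL $m$-sphere is a PL ball.
- Two PL balls meeting in a common face form a PL ball.
- A PL homeomorphism between faces of two balls extends to the balls.

**Step 1: Put the ball at the bottom.** Let $K'=\overline{K\setminus P}$. Since $\dim(K'\cap P)\le w-2$, we can attach a small $w$-simplex $P'$ to the outside of $P$, along a face and disjoint from $K'$. In $S^w$, the closure $C$ of the complement of $P\cup P'$ is a ball containing $K'$, and $C\cap P$ is a face of both $C$ and $P$.

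Identify $C$ with $[0,1]^w$ so that this face becomes $T=[0,1]^n\times\{0\}$. Then $K''=K'\cup T$ is connected and has dimension $n$. Gluing any PL $w$-ball to $K''$ along a face identified with $T$ gives a copy of $K$.

A generic shear fixing $\{z=0\}$ removes vertical segments from $K''$. Cover it by graphs of affine functions $\phi_j$, sort the functions $0,\phi_1^+,\phi_2^+,\dots$, and apply (1). This layers $K''$ so that the lowest graph meets it exactly in the image of $T$.

For $w\ge3$, make the choices of Appendices A.2 and A.3 for $K''$. Then $g_1$ is the lowest function. Rescale so that $B=[0,1]^n$. An affine change preserving the upward direction lets us assume $-1<g_1\le0$ on $B$ and $g_1(0)=0$. The convex polytope

$$
P^*=\{(u,z):u\in B,\ -1\le z\le g_1(u)\}
$$

satisfies $K''\cup P^*\cong K$. Our definition of a state allows $P^*$ to be included in $F$ throughout. It remains to attain $P^*$ with a mark at $\sigma_1$.

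**Step 2: Attach a seed.** Start with $B\times[-1,2]$ and crush its upper part by $(u,z)\mapsto(u-ze_1,0)$. Then crush vertically onto $H=\{z=u_1\}$. We obtain $Z=B\times[-1,0]$ together with a flap in $H$ whose $u$-coordinates fill $[-2,0]\times[0,1]^{n-1}$. In these coordinates, $Z\cap H=\{0\}\times[0,1]^{n-1}$.

For each $i\ge2$, replace $u_i$ on the flap by $\min(u_i,|u_1+1|)$. To do this with flat maps, subtract

$$
|u_1+1|-1=-(-u_1)^++2(-u_1-1)^+\qquad(u_1\le0)
$$

from $u_i$, clamp at $1$, and add it back. The flap is now two pyramids with a common apex.

Apply $u_1\mapsto u_1+2(-\tfrac12-u_1)^+$, followed by $u_1\mapsto u_1^+$. These flat maps absorb the first pyramid into $Z\cap H$. The second becomes

$$
\{0\le u_1\le1,\ 0\le u_i\le u_1\text{ for }i\ge2\}\subset H.
$$

This pyramid lies above $H_0=\{z=\frac1{2n}\sum_i u_i\}$, which exposes the origin in $Z$. Crush it vertically onto $H_0$, and apply $u_i\mapsto\min(u_i,u_{i-1})$ successively to turn it into a seed.

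**Step 3: Trim the ball.** Crush vertically onto the hyperplane of each affine piece of $g_1$. Before each crush, make the seed small and place it on or below that hyperplane, as in Lemma A.3. This turns $Z$ into $P^*$ and preserves the seed. Finally, carry the mark along edges of $S_1$ to $\sigma_1$. The proof of Theorem 2.5 now produces $K''\cup P^*$. ∎

### A.5. Width two

In the plane, we can redraw the space so that no threads are needed. If $K^{[2]}$ is a disc, use $K'$ and $K''$ from Appendix A.4, before they are layered. Otherwise, place the graph $K'=K''=K$ in the upper half-plane, meeting $\{z=0\}$ in one vertex.

Choose a spanning forest of $K'$ in which each tree has exactly one vertex on $\{z=0\}$. Cut all remaining edges at their midpoints. Redraw the resulting plane forest with the same roots and left-to-right order, with all edges directed strictly upward, and with the cut ends on a common top line. Planarity implies that the pairs of cut ends do not interleave. Rejoin them above that line by disjoint arches, each with a single top vertex. Every vertex above $\{z=0\}$ now has a lower neighbor.

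Shear horizontally so that all edges off the bottom line have positive slope. Subdivide along the horizontal lines through the vertices. List the bottom vertex or segment first, and then list the edges slab by slab from below, going from right to left within each slab. Each edge has its lower end on an earlier piece.

Assign the zero function to the bottom piece. Assign to each edge its affine function, truncated to its slab. These functions form an increasing sequence. After applying (1) and a shear by a strictly concave function as in Appendix A.3, the pieces become polygonal arcs $\sigma_i\subset S_i$ on increasing strictly concave graphs. The first piece may be a point.

Start with a mark on $\sigma_1$. If there is a disc, include $P^*$ by Steps 2 and 3 of Appendix A.4. Add the arcs in order, edge by edge, using Lemma A.3(3) and marking every vertex reached. If the next vertex is already marked, delete its mark first.

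Before passing from $S_{i-1}$ to $S_i$, delete the marks that are not on $S_i$. By Lemma A.3(1), change the hyperplanes of the others so that they expose their vertices in $S_i$. The lower end of $\sigma_i$ lies on both an earlier graph and $S_i$, hence on every graph between them. It is therefore still marked when it is needed.

Deleting the remaining marks leaves $K''$, together with $P^*$ in the disc case. This is a PL copy of $K$, which completes the proof of Theorem 2.6. ∎
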